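\documentclass[11pt]{llncs}
\usepackage[a4paper,top=2cm,bottom=2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\A}{\mathcal A}
\newcommand{\Pol}{\mathcal P}
\newcommand{\F}{\mathbb F}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\mc}{\mathrm{mc}}
\newcommand{\join}{\mathrm{join}}

\begin{document}
\title{Secret Protection and Directed Multicut Are NP-Hard to~Approximate within Polynomial Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The secret protection problem (SPP) asks for a cheapest set of events whose protection forces every execution reaching a secret to pass enough security checks. With unit clearances, it is solvable in polynomial time if every event labels one transition. We show that if only distinct protected events are counted, then allowing two transitions per event makes the problem NP-hard to approximate within $M^{\eta}$, where $M$ is the number of transitions and $\eta>0$ is a small absolute constant. This holds for deterministic acyclic automata with unit costs, unit clearances, and one secret state of security level two. To prove it, we show that the directed multicut problem is NP-hard to approximate within a polynomial factor, a conclusion previously obtained from the sliding scale conjecture on probabilistically checkable proofs. We also show that, with no bound on the number of transitions per event, SPP with $N$ events is NP-hard to approximate within $N^{1-\varepsilon}$ for every $\varepsilon>0$, whether or not repeated events are counted. All reductions are deterministic, and none uses the PCP theorem.
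\end{abstract}

\section{Introduction}
The designer of a system holding sensitive data must decide which operations to guard by security checks. The \emph{secret protection problem} (SPP) models this decision on a finite automaton~\cite{MatsuiC19,MaC22,MaJC24}. Protecting an event has a cost, and executing a protected event grants some clearance. The goal is a cheapest policy under which no secret state can be reached with less clearance than its security level.

Masopust and Ve\v{c}e\v{r}a~\cite{MV25} distinguish two variants. In Parikh-SPP, every occurrence of a protected event contributes to the clearance. In Indicator-SPP, which models multi-factor authentication, each event contributes only once. If clearances are one and transitions are uniquely labeled, the variants coincide and are solvable in polynomial time~\cite{MaC22}. In general, their decision versions are NP-complete and $\Sigma_2^P$-complete, respectively~\cite{MV25}. Masopust and Ve\v{c}e\v{r}a point out that the available heuristic~\cite{MaJC24} has no quality guarantee, and they leave open how to solve Indicator-SPP efficiently. This suggests two questions: \emph{What guarantee can a polynomial-time algorithm give?} and \emph{Does it help if the transitions are almost uniquely labeled?}

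For the first question, we show that both variants are NP-hard to approximate within $N^{1-\varepsilon}$, where $N$ is the number of protectable events (Theorem~\ref{thm:parikh}). For Parikh-SPP the exponent is optimal.

The second question separates the variants. Suppose that clearances are one and that every event labels at most two transitions. Then Parikh-SPP has a $2$-approximation. Our main result is that Indicator-SPP is NP-hard to approximate within a fixed power of the size of the automaton, already for security level two (Theorem~\ref{thm:main}). At this level the validity of a policy is easy to verify, so the hardness is independent of the coNP-hardness of verification shown in~\cite{MV25}.

The main result rests on a theorem about a classical problem with no labels at all. We prove that \emph{directed multicut is NP-hard to approximate within $|V|^{\eta}$} for some $\eta>0$, even on acyclic graphs with unit costs (Theorem~\ref{thm:multicut}). A polynomial lower bound for the non-bipartite version of directed sparsest cut follows. Polynomial ratios such as $\tilde O(|V|^{11/23})$ are achievable for directed multicut~\cite{AAC07}. The closest earlier work is that of Chuzhoy and Khanna~\cite{CK09}. They excluded the ratio $2^{\log^{1-\varepsilon}|V|}$ unless $\text{NP}\subseteq\text{ZPP}$. They also showed that polynomial hardness would follow from constant-query probabilistically checkable proofs (PCPs) with polynomially small error, whose existence is asserted by the sliding scale conjecture~\cite{BGLR93}; see also~\cite{DHK15}. We obtain polynomial hardness without this conjecture, which we do not prove. Our exponent $\eta$ is very small.

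Related work also concerns SPP with security level one, which is the label $s$--$t$ cut problem. Zhang et al.~\cite{ZCTZ11} gave an $O(\sqrt M)$-approximation for graphs with $M$ edges and proved hardness within $2^{\log^{1-o(1)}M}$. Hardness of this order for minimum satisfying assignments of monotone formulas~\cite{ABMP01} comes from PCPs~\cite{DS04,DHK15}, and polynomial hardness was derived from dense-versus-random conjectures~\cite{CMV23}. Umans~\cite{Umans99} used dispersers to prove polynomial NP-hardness for circuits that accept a monotone set but may contain negations; such circuits do not translate to automata. Hashing creates gaps in the parameterized setting~\cite{Marx13,GLRZ26}, and Reed--Solomon encodings have recently given polynomial NP-hardness for lattice problems~\cite{HS26}.

Our proof has two parts. Section~\ref{sec:parikh} creates a polynomial gap for a monotone formula, presented as a game in the manner of Karchmer and Wigderson~\cite{KW90}. The game uses the expanders of Guruswami et al.~\cite{GUV09}. It borrows partial sums from the sum-check protocol~\cite{LFKN92}, the recursion on shorter strings from proof composition~\cite{AS98}, and backtracking from noisy search~\cite{FRPU94}. Section~\ref{sec:multicut} removes the labels by overlaying many uniquely labeled copies of an automaton. Overlaying copies so that each terminal pair can use only its own copy is an idea of Chuzhoy and Khanna~\cite{CK09}. We enforce it by the convexity argument of Behrend~\cite{Behrend46}, in the form used for directed graphs by Hesse~\cite{Hesse03}.

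\section{Preliminaries}
Logarithms are binary, $[t]=\{1,\dots,t\}$, and $\F_2$ is the two-element field. A \emph{functional} is a linear map to $\F_2$. An algorithm for a minimization problem is an \emph{$\alpha$-approximation} if it runs in polynomial time and, on every solvable instance, returns a solution of cost at most $\alpha$ times the optimum.

A \emph{monotone formula} is built from variables using $\land$ and $\lor$. A set of variables \emph{satisfies} the formula if the formula is true when exactly these variables are true.

An instance of \emph{directed multicut} is a directed graph $G=(V,E)$ with terminal pairs $(s_1,t_1),\dots,(s_H,t_H)$. A set of edges \emph{separates} the $i$th pair if it meets every path from $s_i$ to $t_i$. It is a \emph{multicut} if it separates all pairs, and $\mc(G)$ denotes the minimum size of a multicut. The non-bipartite \emph{directed sparsest cut} problem asks for a set of edges minimizing its size divided by the number of pairs it separates.

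We use the following expansion property of Parvaresh--Vardy codes.

\begin{theorem}[{Guruswami et al.~\cite[Theorem~3.3]{GUV09}}]\label{thm:guv}
Let $F$ be a field with $q$ elements, let $R\in F[X]$ be irreducible of degree $n$, and let $t\ge2$ and $k\ge1$ be integers. For $s\in F$ and a polynomial $y\in F[X]$ of degree less than $n$, let
\[
h_s(y)=\bigl(y_0(s),\dots,y_{k-1}(s)\bigr),\quad\text{where } y_i=y^{t^i}\bmod R .
\]
Then every set $Y$ of at most $t^k$ such polynomials satisfies
\[
|\{(s,h_s(y))\mid s\in F,\ y\in Y\}|\ \ge\ \bigl(q-(n-1)(t-1)k\bigr)\,|Y| .
\]
\end{theorem}

If $q$ and $t$ are powers of two, then $h_s$ is $\F_2$-linear, because squaring is additive. In characteristic two, $F$ and $R$ can be constructed deterministically in time polynomial in $n$ and $\log q$~\cite{Shoup90}.

\section{The Secret Protection Problem}
We follow the formulation of~\cite{MV25}. Let $\A=(Q,\Sigma,\delta,I,S)$ be a nondeterministic finite automaton with initial states $I$ and \emph{secret states} $S$, where $I\cap S=\emptyset$. Every secret state $q$ has a \emph{security level} $\ell(q)\in\mathbb N$. Every event $a$ in a set $\Sigma_p\subseteq\Sigma$ of \emph{protectable events} has a nonnegative rational \emph{cost} $c(a)$ and a \emph{clearance} $\gamma(a)\in\mathbb N$. We write $N=|\Sigma_p|$.

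A \emph{policy} is a set $\Pol\subseteq\Sigma_p$, and its cost is $\sum_{a\in\Pol}c(a)$. It is \emph{valid} if every string $w$ leading from an initial state to a secret state $q$ satisfies
\[
\sum_{a\in\Pol}\gamma(a)\,\chi_a(w)\ge\ell(q).
\]

\begin{definition}
\emph{Parikh-SPP} asks for a cheapest valid policy when $\chi_a(w)$ is the number of occurrences of $a$ in $w$. \emph{Indicator-SPP} asks for the same when $\chi_a(w)$ is $1$ if $a$ occurs in $w$ and $0$ otherwise. The suffix \emph{-U} means that all clearances are one.
\end{definition}

The \emph{multiplicity} of an automaton is the largest number of transitions labeled by one event. The two variants coincide if all security levels are at most one. They also coincide for multiplicity one, since it suffices to check validity on simple paths. For multiplicity two and level two they differ.

\begin{example}\label{ex:two}
Consider the transitions $(q_0,a_i,s_i)$, $(s_i,e_{ij},t_j)$, and $(t_j,a_j,f)$ for $i,j\in\{1,2\}$. Let $q_0$ be initial, let $f$ be secret with $\ell(f)=2$, and let all costs and clearances be one. The policy $\{a_1,a_2\}$ is Parikh-valid. Under the indicator function it secures the strings $a_1e_{12}a_2$ and $a_2e_{21}a_1$, but not the strings $a_ie_{ii}a_i$. To complete it, we must cut $s_1$ from $t_1$ and $s_2$ from $t_2$, which gives the optimal policy $\{a_1,a_2,e_{11},e_{22}\}$.
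\hfill$\diamond$
\end{example}

The following simple upper bounds put our lower bounds in context.

\begin{proposition}\label{prop:upper}
Parikh-SPP has an $N$-approximation. On automata of multiplicity $\rho$, Parikh-SPP-U has a $\rho$-approximation.
\end{proposition}
\begin{proof}
Parikh-validity can be verified by a shortest-path computation. Sort the protectable events by cost and return the shortest valid prefix. If it is nonempty, every valid policy contains an event at least as expensive as its last event. This proves the first statement.

For the second, delete the unreachable states and consider the following linear program. For each transition $e=(q,a,q')$, require $\pi_{q'}-\pi_q\le y_e$ and $0\le y_e\le1$, with $y_e=0$ if $a\notin\Sigma_p$. Require $\pi_q=0$ for $q\in I$ and $\pi_q\ge\ell(q)$ for $q\in S$. Minimize the sum of $c(a)y_e$ over the protectable transitions. A valid policy, with $\pi$ given by the distances, yields a solution of at most $\rho$ times its cost. The constraint matrix is the incidence matrix of a directed graph extended by unit rows and columns, so it is totally unimodular, and an integral optimum can be found in polynomial time~\cite{Schrijver}. The events of the transitions with $y_e=1$ form a valid policy of no greater cost.
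\qed
\end{proof}

We call an instance \emph{basic} if it has one initial state $q_0$ and one secret state $f$ with $\ell(f)=1$, and all events are protectable with cost and clearance one. A set of events \emph{cuts} such an automaton $\A$ if every path from $q_0$ to $f$ uses one of them. In both variants, these sets are exactly the valid policies. We denote their minimum size by $\opt(\A)$.

\section{Inapproximability of Parikh-SPP}\label{sec:parikh}
We reduce 3-SAT to basic instances. Fix an integer $k\ge22$. Constants hidden in the $O$-notation may depend on $k$. Let $\varphi$ be a formula in 3-CNF with $n$ variables and no repeated clause. By adding unused variables, we may assume that $n$ is sufficiently large in terms of $k$.

The reduction is based on a game. A \emph{defender} claims to know a satisfying assignment $x\in\F_2^n$, and an \emph{attacker} asks her for hash values of strings derived from $x$. He records some of the answers, and the sequence of records is an event that she must have protected. A truthful defender needs to protect few events. If $\varphi$ is unsatisfiable, the attacker can repeatedly force an answer that is rare among the protected events extending the current records, until none is left. The difficulty is to do this with $O(\log n)$ bits of communication in total, so that the game tree has polynomial size.

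\paragraph{Levels.}
The strings become shorter from level to level. Let
\[
\kappa=k(k+3),\qquad \beta=\lceil\log n/\log\log n\rceil,\qquad n_0=n .
\]
Given $n_j$, put $b_j=\max\{\beta,\lceil\log n_j\rceil\}$ and $\nu_j=2^{b_j}$. If $n_j\le8\kappa^2\beta$, then $j$ is the last level, denoted by $D$. Otherwise, let
\[
d_j=\bigl\lceil\sqrt{n_j/b_j}\,\bigr\rceil\qquad\text{and}\qquad n_{j+1}=\kappa b_jd_j .
\]
Note that $n_j\le\nu_j$ and $n_j\le d_jn_{j+1}$. Finally, let $B=kb_0=k\lceil\log n\rceil$.

\begin{lemma}\label{lem:levels}
We have $2\le D+1\le3\log\log n$ and $\sum_{j=0}^Db_j\le B$. Moreover, $b_{j+1}\le b_j\le2b_{j+1}$ for all $j<D$.
\end{lemma}
\begin{proof}
Let $z_j=n_j/(4\kappa^2\beta)$, and let $j$ not be the last level, so that $z_j>2$. Since $n_j\ge b_j$, we have $n_{j+1}\le2\kappa\sqrt{n_jb_j}$, that is, $z_{j+1}\le\sqrt{z_jb_j/\beta}$. We also have $b_j/\beta\le\sqrt{z_j}$. This is clear if $b_j=\beta$, and otherwise $n_j>2^\beta$ is so large that $4\kappa^2b_j^2\le n_j$. Hence $z_{j+1}\le z_j^{3/4}$.

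It follows that the lengths $n_j$ decrease and that $\log z_j\le(3/4)^j\log n$. This gives $b_{j+1}\le b_j$ and $D+1\le3\log\log n$; clearly $D\ge1$. It also gives $b_j\le2\beta+(3/4)^j\log n$, and therefore
\[
\textstyle\sum_jb_j\le6\beta\log\log n+4\log n\le11\log n\le B .
\]
Finally, $n_{j+1}\ge\sqrt{n_j}$ implies $b_j\le2b_{j+1}$.
\qed
\end{proof}

\paragraph{Hashing.}
Let $F_j$ be the field with $\nu_j^{k+3}$ elements. We call its elements the \emph{seeds} of level $j$. We read a string in $\F_2^{n_j}$ as the coefficient vector of a polynomial over $F_j$ and apply Theorem~\ref{thm:guv} with $t=\nu_j^k$. For every seed $s$, this gives a linear map
\[
h_s\colon\F_2^{n_j}\to F_j^k\cong\F_2^{\kappa b_j}.
\]
The level will be clear from the context. A sequence of seeds \emph{separates} a set of strings if any two distinct strings of the set have different hash values under one of the seeds.

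\begin{lemma}\label{lem:hash}
Fix a level $j$, and let $K=\nu_j^{k^2}$.
\begin{enumerate}
\item[(a)] Let $\mathcal H\subseteq F_j\times F_j^k$ with $|\mathcal H|<K$. Fewer than $K$ strings $y\in\F_2^{n_j}$ satisfy $(s,h_s(y))\in\mathcal H$ for at least a $1/\nu_j$ fraction of the seeds $s$.
\item[(b)] Every set of at most $K$ strings in $\F_2^{n_j}$ is separated by some sequence of $2k$ seeds.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\nu=\nu_j$ and $q=\nu^{k+3}$. For (a), suppose that there are $K$ such strings. By Theorem~\ref{thm:guv}, they produce at least $Kq(1-k/\nu^2)$ pairs $(s,h_s(y))$. At most $Kq(1-1/\nu)$ of these lie outside $\mathcal H$. Thus $|\mathcal H|\ge Kq(\nu-k)/\nu^2\ge K$, a contradiction.

For (b), the first component of $h_s(y)$ is $y(s)$. Hence two distinct strings collide under a random seed with probability at most $n_j/q\le\nu^{-k-2}$. For $2k$ independent seeds, the expected number of pairs colliding under all of them is at most $\nu^{2k^2-2k(k+2)}<1$.
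\qed
\end{proof}

\paragraph{Views.}
We define a rooted tree of depth $D$, whose nodes are called \emph{views}. A view $u$ of level $j$ has a linear map $A_u\colon\F_2^n\to\F_2^{n_j}$ and a \emph{special functional} $\psi_u$ on $\F_2^{n_j}$. We call $A_ux$ the \emph{string of $u$}. The \emph{dictionary} $\Psi_u$ consists of $\psi_u$, the $n_j$ coordinate functionals, and the individual output bits of all maps $h_s$ of level $j$. At the root, $A_u$ is the identity and $\psi_u=0$.

Let $j<D$ and $d=d_j$. For $y\in\F_2^{n_j}$, pad $y$ with zeros to length $dn_{j+1}$ and split it into \emph{rows} $y^{(1)},\dots,y^{(d)}\in\F_2^{n_{j+1}}$. Conversely, let $\join(y_1,\dots,y_d)$ be the first $n_j$ bits of the concatenation of $y_1,\dots,y_d\in\F_2^{n_{j+1}}$. Every functional $\psi$ on $\F_2^{n_j}$ determines functionals $\psi^{(i)}$ on $\F_2^{n_{j+1}}$ such that
\begin{equation}\label{eq:split}
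\psi(\join(y_1,\dots,y_d))=\sum_{i=1}^d\psi^{(i)}(y_i).
\end{equation}
Writing $y=A_ux$, the view $u$ has the following children.
\begin{itemize}
\item For $\psi\in\Psi_u$ and $i\in[d]$, the \emph{row} $(u,\psi,i)$ has the string $y^{(i)}$ and the special functional $\psi^{(i)}$.
\item For $\psi\in\Psi_u$, the \emph{sum column} $(u,\psi)$ has the string $\psi^{(1)}(y^{(1)})\cdots\psi^{(d)}(y^{(d)})$. Its special functional is the sum of the first $d$ bits.
\item For $s\in F_{j+1}$, the \emph{hash column} $(u,s)$ has the string $h_s(y^{(1)})\cdots h_s(y^{(d)})$ and the special functional $0$.
\end{itemize}
The columns have at most $d\kappa b_{j+1}\le n_{j+1}$ bits and are padded with zeros to length $n_{j+1}$. If a string $a\in\F_2^{n_{j+1}}$ is read as a column, then $a[i]$ denotes its $i$th entry. This is one bit for a sum column and a block of $\kappa b_{j+1}$ bits for a hash column. Since $|\Psi_u|\le1+\nu_j+\kappa b_j\nu_j^{k+3}$ and $d\le2\sqrt{\nu_j}$, the view $u$ has fewer than $\nu_j^{k+5}$ children.

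\paragraph{The game.}
A \emph{record} of level $j$ is a triple $(j,s,v)$ with $s\in F_j$ and $v\in F_j^k$. Its \emph{weight} is $b_j$. A \emph{trace} is a sequence of records, and its weight is the sum of their weights.

The game maintains a current view $u$, initially the root, and a trace $\tau$, initially empty. It is played in rounds. A round starting at a view $u$ of level $j$ has \emph{weight} $b_j$. In the round, the attacker adaptively asks at most $7k^4$ questions about an unknown $x\in\F_2^n$, and the defender answers each immediately. There are three kinds of questions:
\begin{enumerate}
\item[(Q1)] the values $h_s(A_{u'}x)$ and $\psi_{u'}(A_{u'}x)$, where $u'$ is $u$ or a child of $u$, and $s$ is a seed of the level of $u'$;
\item[(Q2)] if $j=0$, the values of the variables of one clause of $\varphi$;
\item[(Q3)] if $j=D$, the whole string $A_ux$.
\end{enumerate}
Every answer is a set of linear equations in $x$. It is \emph{legal} if the equations of all answers given so far, including this one, have a common solution and, for (Q2), the values satisfy the clause. If no legal answer exists, the game ends and the defender is \emph{stuck}.

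The attacker finishes the round with one of three \emph{actions}. He moves \emph{down} to a child of $u$, or moves \emph{up} to the parent of $u$, or \emph{records} a question (Q1) of this round. Recording leaves $u$ unchanged and appends $(j',s,v)$ to $\tau$, where $j'$ is the level of $u'$ and $v$ is the hash value answered.

After each round, the game ends with \emph{outcome} $\tau$ if $\tau$ has weight at least $B$. Otherwise, it ends with a \emph{time-out} if the rounds played have total weight at least $6B$. Thus the rounds of any play have total weight at most $7B$, and there are at most $7B/\beta=O(\log\log n)$ of them.

Let $\Sigma$ be the set of traces of weight at least $B$ whose proper prefixes all have weight less than $B$. We turn the game tree into a monotone formula $\Phi$ with variables $\Sigma$. A choice of the attacker becomes a conjunction, and a choice among legal answers becomes a disjunction. A leaf with outcome $\tau$ becomes the variable $\tau$. A time-out becomes the disjunction of all variables, and a leaf where the defender is stuck becomes the conjunction of all variables. Every variable occurs in $\Phi$, since the attacker can reach a time-out by moving down and up. Put
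\[
W=2^{21kB}\qquad\text{and}\qquad L=2^{k^2B}.
\]

\begin{lemma}\label{lem:size}
The formula $\Phi$ can be constructed in time $n^{O(1)}$, and $L\le|\Sigma|\le2^{(k^2+6k)B}$.
\end{lemma}
\begin{proof}
There are $2^{(k+3)(k+1)b_j}$ records of level $j$. Every sequence of $k$ records of level $0$ belongs to $\Sigma$, which gives the lower bound. For the upper bound, generate an element of $\Sigma$ by repeatedly choosing a uniform level and a uniform record of that level. Since $D+1\le2^\beta$, a given record of weight $b$ is chosen with probability at least $2^{-(k+2)^2b}$. Every element of $\Sigma$ has weight less than $B+b_0=(1+1/k)B$, and $(k+2)^2(1+1/k)\le k^2+6k$. Hence every element is generated with probability at least $2^{-(k^2+6k)B}$.

A round of weight $b_j$ consists of $O(1)$ choices, each among $2^{O(b_j)}$ options. For (Q2) this holds because $\varphi$ has $O(n^3)$ clauses, and for (Q3) because $n_D=O(\beta)$. The game tree therefore has $2^{O(B)}=n^{O(1)}$ nodes. The maps $A_u$ are computable in polynomial time, and legality is decided by Gaussian elimination.
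\qed
\end{proof}

\begin{lemma}\label{lem:yes}
If $\varphi$ is satisfiable, then some set of at most $W$ variables satisfies $\Phi$.
\end{lemma}
\begin{proof}
Let the defender answer according to a fixed satisfying assignment. Her answers are always legal. Let $\Pol$ be the set of outcomes that can then occur. It is nonempty, because the attacker may record in every round. Hence $\Pol$ satisfies $\Phi$.

The outcome is determined by the sequence of actions, where a recording action is specified by the pair $(u',s)$. The questions that are not recorded have no influence on it. The previous actions also determine the weight of the next round and whether the game has ended. A round of weight $b_j$ has at most
\[
1+\nu_j^{k+5}+\nu_j^{k+5}\nu_j^{k+3}\le2^{3kb_j}
\]
possible actions. If the actions are chosen uniformly, every complete sequence therefore has probability at least $2^{-3k\cdot7B}$. Thus $|\Pol|\le W$.
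\qed
\end{proof}

We now turn to the converse, which is the core of the reduction.

\begin{lemma}\label{lem:no}
If $\varphi$ is unsatisfiable, then no set of fewer than $L$ variables satisfies $\Phi$.
\end{lemma}
\begin{proof}
Suppose that $\Pol$ satisfies $\Phi$ and $|\Pol|<L$. Then $\Pol\ne\Sigma$. Hence the defender has a deterministic strategy under which every play ends with a time-out or with an outcome in $\Pol$. We fix this strategy and describe a randomized attacker who, with positive probability, produces a play of neither kind.

\smallskip\noindent\emph{Known strings and candidates.}
For a trace $\tau$, let $\#(\tau)$ be the number of elements of $\Pol$ with prefix $\tau$. A record $e$ of level $j$ is \emph{heavy at $\tau$} if
\[
\#(\tau e)>\nu_j^{-k^2}\,\#(\tau),
\]
and \emph{light} otherwise. Since $\sum_e\#(\tau e)\le\#(\tau)$, fewer than $\nu_j^{k^2}$ records of level $j$ are heavy. Let $G_j(\tau)$ be the set of strings $y\in\F_2^{n_j}$ such that $(j,s,h_s(y))$ is heavy at $\tau$ for at least a $1/\nu_j$ fraction of the seeds $s$. We call these strings \emph{known}. By Lemma~\ref{lem:hash}(a), $|G_j(\tau)|<\nu_j^{k^2}$.

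For every $j<D$ and every $\tau$, use Lemma~\ref{lem:hash}(b) to fix seeds $\alpha_1,\dots,\alpha_{2k}\in F_{j+1}$ that separate $G_{j+1}(\tau)$. The set $Z_j(\tau)$ of \emph{candidates} consists of the strings $\join(y_1,\dots,y_{d_j})$ such that
\begin{itemize}
\item $y_1,\dots,y_{d_j}\in G_{j+1}(\tau)$, and
\item for each $t\in[2k]$, some string $a_t\in G_{j+1}(\tau)$ satisfies $a_t[i]=h_{\alpha_t}(y_i)$ for all $i$.
\end{itemize}
For the last level, put $Z_D(\tau)=G_D(\tau)$. By separation, the strings $a_1,\dots,a_{2k}$ determine all $y_i$. Hence, for every level $j$,
\begin{equation}\label{eq:cand}
|Z_j(\tau)|\le\nu_j^{2k^3}.
\end{equation}
If $\#(\tau)=0$, then no record is heavy, and there are no known strings and no candidates.

\smallskip\noindent\emph{Probes and claims.}
An equation is \emph{implied} if it holds for every $x$ consistent with the answers given so far. An implied equation stays implied, and no legal answer contradicts it.

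Let the current view $u$ have level $j<D$, and let $\tau$ be the current trace. To \emph{probe} a child $u'$, the attacker draws $3k^3$ fresh independent uniform seeds from $F_{j+1}$. He asks (Q1) about $u'$ for these seeds and for $\alpha_1,\dots,\alpha_{2k}$. Written bit by bit, the answers form a set $E$ of equations $\psi(y)=z$ on the string $y$ of $u'$, with $\psi\in\Psi_{u'}$. He continues as follows.
\begin{itemize}
\item If some answer gives a light record, he records it, which ends the round.
\item Otherwise, if no string of $G_{j+1}(\tau)$ satisfies $E$, he moves down to $u'$ with the \emph{claim} $E$, which ends the round.
\item Otherwise, by separation, exactly one string of $G_{j+1}(\tau)$ satisfies $E$. The probe \emph{returns} this string, and the round continues.
\end{itemize}
Suppose that later in the same round an implied equation on one coordinate of the string of $u'$ is violated by the returned string. Then the attacker can \emph{refute} the returned string: he adds the equation to $E$ and moves down to $u'$ with the enlarged set as the claim.

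These will be his only downward moves. Consequently, every view $u'$ on the path from the root to the current view, other than the root, has a claim with the following properties.
\begin{enumerate}
\item[(C1)] Its equations are implied, and their functionals belong to $\Psi_{u'}$.
\item[(C2)] It contains the answers to a probe of $u'$. At the trace of that probe, all these answers gave heavy records, and no known string of the level of $u'$ satisfied the claim.
\end{enumerate}

\smallskip\noindent\emph{The strategy.}
At a view $u$ of level $j$ and a trace $\tau$, the attacker performs the following steps until the round ends. In Steps 3--6, ``known'' refers to $G_{j+1}(\tau)$.
\begin{enumerate}
\item If $j>0$ and some string of $Z_j(\tau)$ satisfies the claim of $u$, he moves up.

\item If $j=D$, he asks for the string $y$ of $u$. By (C1), the answer satisfies the claim, so $y\notin Z_D(\tau)=G_D(\tau)$ by Step~1. Hence $(D,s,h_s(y))$ is light for some $s$. He asks (Q1) for $u$ and $s$. The only legal hash value is $h_s(y)$, and he records it.

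\item If $j<D$, he probes the hash columns $(u,\alpha_t)$ for $t\in[2k]$. Let $a_1,\dots,a_{2k}$ be the returned strings.

\item Suppose that, for some $i$, no known string $y$ satisfies $h_{\alpha_t}(y)=a_t[i]$ for all $t$. He probes the row $(u,\psi_u,i)$. The returned string $y$ is known, so $h_{\alpha_t}(y)\ne a_t[i]$ for some $t$. The answers about the row imply that the $i$th entry of the hash column $(u,\alpha_t)$ is $h_{\alpha_t}(y)$. He refutes $a_t$.

\item Otherwise, for each $i$ there is a known string $y_i$ with $h_{\alpha_t}(y_i)=a_t[i]$ for all $t$. Then $g=\join(y_1,\dots,y_{d_j})$ belongs to $Z_j(\tau)$. He finds an implied equation
\[
\psi(A_ux)=z\qquad\text{with }\psi\in\Psi_u\text{ and }\psi(g)\ne z .
\]
If $j>0$, the claim of $u$ contains one, by Step~1 and (C1). If $j=0$, then $g$ falsifies some clause, because $\varphi$ is unsatisfiable. He asks (Q2) for this clause. A legal answer differs from $g$ in some coordinate, which gives the equation.

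\item He probes the sum column $(u,\psi)$; let $a$ be the returned string. By~\eqref{eq:split}, the special functional of this column, applied to its string, equals $\psi(A_ux)$ for every $x$. Its answered value is therefore $z$, and so
\[
\textstyle\sum_ia[i]=z\ne\psi(g)=\sum_i\psi^{(i)}(y_i).
\]
He chooses $i$ with $a[i]\ne\psi^{(i)}(y_i)$ and probes the row $(u,\psi,i)$; let $y$ be the returned string. If $y=y_i$, the answer for the special functional of the row implies that the $i$th entry of the sum column is $\psi^{(i)}(y_i)$, and he refutes $a$. If $y\ne y_i$, separation gives $h_{\alpha_t}(y)\ne h_{\alpha_t}(y_i)=a_t[i]$ for some $t$, and he refutes $a_t$ as in Step~4.
\end{enumerate}
Unless the defender is stuck, every round thus ends with an action. A round has at most $2k+2$ probes and at most $(2k+2)(3k^3+2k)+1\le7k^4$ questions. Every appended record is light.

\smallskip\noindent\emph{Upward moves are rare.}
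For $\lambda\in\Pol$, let $Y_j(\lambda)$ be the union of $Z_j(\tau)$ over all prefixes $\tau$ of $\lambda$. This set does not depend on the play. There are $O(\log\log n)$ prefixes, so $|Y_j(\lambda)|\le\nu_j^{2k^3+1}$ by~\eqref{eq:cand}.

Consider a probe of a view of level $j$, made at a trace $\tau$. We call it \emph{$\lambda$-bad} if there is a string $y\in Y_j(\lambda)\setminus G_j(\tau)$ such that $(j,s,h_s(y))$ is heavy at $\tau$ for all $3k^3$ random seeds $s$ of the probe. By the definition of $G_j(\tau)$, the probability of this event, conditioned on the play before the probe, is at most
\[
\nu_j^{2k^3+1}\cdot\nu_j^{-3k^3}\le2^{-(k^2+1)b_j}.
\]
Let $U_\lambda$ be the sum of $b_j$ over the $\lambda$-bad probes of the play, where $j$ is the level of the probed view. In conditional expectation, each probe multiplies the running value of $2^{(k^2+1)U_\lambda}$ by at most two. A play has $O(\log\log n)$ probes, and hence at most $B$. Therefore $\mathbb E\bigl[2^{(k^2+1)U_\lambda}\bigr]\le2^B$, and Markov's inequality gives
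\[
\Pr[U_\lambda\ge B]\le2^{-k^2B}=1/L .
\]
Since $|\Pol|<L$, there is a play in which $U_\lambda<B$ for all $\lambda\in\Pol$. We fix such a play.

We show that its rounds ending with an upward move have total weight less than $B$. If there are any, let $\tau^*$ be the trace at the last of them. A candidate exists at $\tau^*$, so some $\lambda\in\Pol$ has the prefix $\tau^*$. Consider any upward move, from a view of level $j$ at a trace $\tau$. Then $\tau$ is a prefix of $\lambda$, and the claim of the view is satisfied by a string $y\in Z_j(\tau)\subseteq Y_j(\lambda)$. By (C2), $y$ was not known at the time of the probe contained in the claim, yet its hash values under all seeds of that probe gave heavy records. So the probe is $\lambda$-bad and contributes $b_j$ to $U_\lambda$. Different upward moves undo different downward moves and thus correspond to different probes. Their total weight is at most $U_\lambda<B$.

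\smallskip\noindent\emph{The end of the play.}
Suppose that the play ends with a time-out, so that its trace has weight less than $B$. We bound the weight of its rounds using Lemma~\ref{lem:levels}.
\begin{itemize}
\item A recording round weighs at most twice as much as its record. These rounds contribute less than $2B$.
\item The upward moves contribute less than $B$.
\item A downward move that is later undone weighs at most twice as much as the upward move undoing it. These moves contribute less than $2B$.
\item The other downward moves start at distinct levels and contribute at most $\sum_jb_j\le B$.
\end{itemize}
The total is less than $6B$, so there is no time-out.

The play must therefore end with an outcome $\tau\in\Pol$. But every record of $\tau$ was light when appended, and $\tau$ has weight at least $B$. Hence $\#(\tau)\le|\Pol|\cdot2^{-k^2B}<1$, a contradiction.
\qed
\end{proof}

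It remains to pass from the formula to an automaton.

\begin{theorem}\label{thm:parikh}
For every $0<\varepsilon<1/2$, it is NP-hard to distinguish basic acyclic instances $\A$ with $\opt(\A)\le N^{\varepsilon}$ from those with $\opt(\A)\ge N^{1-\varepsilon}$. Consequently, for every $\varepsilon>0$, neither Parikh-SPP-U nor Indicator-SPP-U has an $N^{1-\varepsilon}$-approximation unless $\mathrm P=\mathrm{NP}$.
\end{theorem}
\begin{proof}
We build $\A$ from $\Phi$ by induction. A variable becomes a single transition labeled by it. A conjunction becomes the parallel composition of the automata of its subformulas, obtained by identifying their initial states and identifying their final states. A disjunction becomes their series composition. The final state of the whole automaton is secret. A set of events cuts a parallel composition if and only if it cuts every part, and it cuts a series composition if and only if it cuts some part. Hence a set cuts $\A$ if and only if it satisfies $\Phi$. Lemmas~\ref{lem:yes} and~\ref{lem:no} give
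\begin{equation}\label{eq:gap}
\opt(\A)\le W\ \text{ if $\varphi$ is satisfiable,}\qquad \opt(\A)\ge L\ \text{ otherwise.}
\end{equation}
By Lemma~\ref{lem:size}, the construction takes polynomial time, $W\le N^{21/k}$, and $L\ge N^{1-6/k}$. It suffices to take $k\ge21/\varepsilon$. The second statement follows from the first applied with $\varepsilon/3$.
\qed
\end{proof}

By Proposition~\ref{prop:upper}, the exponent is optimal for Parikh-SPP. The proof gives the same bound for label $s$--$t$ cut on series-parallel graphs with $N$ labels, and for minimum satisfying assignments of monotone formulas with $N$ variables.

\section{Inapproximability of Directed Multicut}\label{sec:multicut}
In the automata of Theorem~\ref{thm:parikh}, one event labels many transitions. We now replace the sharing of labels by the sharing of edges among terminal pairs, and lose only an arbitrarily small power of the size in the gap.

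Let $\A$ be any basic instance with states $Q$, events $\Sigma$, and $m$ transitions, numbered by the elements of $\mathbb Z_m$. We may assume that $|Q|\le2m+2$ and $|\Sigma|\le m$. Fix an integer $r\ge1$, and let $\theta=(16m)^{-1/r}$.

The first step replaces $\A$ by a family of uniquely labeled automata over the common alphabet $\Gamma=\Sigma\times[r]\times\mathbb Z_m$. For $\sigma\in\mathbb Z_m^r$, the automaton $\A_\sigma$ is obtained by replacing the transition $(q,a,q')$ with number $e$ by the $r$ parallel transitions
\[
\bigl(q,\,(a,i,e+\sigma_i),\,q'\bigr),\qquad i\in[r].
\]
For a fixed $\sigma$, a label determines both $i$ and $e$. Hence $\A_\sigma$ has multiplicity one.

\begin{lemma}\label{lem:family}
Some subset of $\Gamma$ of size $rm\cdot\opt(\A)$ cuts every $\A_\sigma$. Every set $X\subseteq\Gamma$ that cuts $\A_\sigma$ for more than a $1/16$ fraction of the vectors $\sigma$ has size at least $\theta rm\cdot\opt(\A)$.
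\end{lemma}
\begin{proof}
If $\Pol$ cuts $\A$, then $\Pol\times[r]\times\mathbb Z_m$ cuts every $\A_\sigma$.

Now let $|X|<\theta rm\cdot\opt(\A)$, and let $p_{a,i}$ be the fraction of $z\in\mathbb Z_m$ with $(a,i,z)\in X$. Fewer than $\opt(\A)$ events $a$ satisfy $\frac1r\sum_ip_{a,i}\ge\theta$. Hence some simple path from $q_0$ to $f$ in $\A$ avoids all these events. Consider a transition of this path, labeled by $a$. For a uniform $\sigma$, all its $r$ replacements have labels in $X$ with probability
\[
\prod_{i=1}^rp_{a,i}\le\Bigl(\frac1r\sum_{i=1}^rp_{a,i}\Bigr)^r<\theta^r=\frac1{16m}.
\]
The path has at most $m$ transitions, so $X$ cuts $\A_\sigma$ with probability at most $1/16$.
\qed
\end{proof}

The second step overlays the automata $\A_\sigma$ in one graph. If we simply identified equally labeled transitions, a path could switch from one automaton to another. We prevent this by letting copies of the automata move through the plane, with a different velocity for each $\sigma$. Two copies share a transition only when they are at the same place at the same time.

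Let $\Delta=m^r$ and $T=2|Q|$. Number the vectors $\sigma$ by $1,\dots,\Delta$, and give the $i$th vector the velocity $v_\sigma=(i,i^2)$. Let $Y_0=[T\Delta^2]^2$ and $Y=[2T\Delta^2]^2$. Then $|Y|=4|Y_0|$, and $y+tv_\sigma\in Y$ whenever $y\in Y_0$ and $0\le t\le T$. The graph $G$ is defined as follows.
\begin{itemize}
\item For every $(t,p,g)\in[T]\times Y\times\Gamma$, there is an edge with two new endpoints, called the \emph{gate} $(t,p,g)$.
\item For every $y\in Y_0$ and $\sigma\in\mathbb Z_m^r$, there is a \emph{copy} with vertices $(y,\sigma,t,q)$ for $0\le t\le T$ and $q\in Q$. Its terminal pair consists of the source $(y,\sigma,0,q_0)$ and the sink $(y,\sigma,T,f)$.
\item For every copy, every $t\in[T]$, and every $q\in Q$, a \emph{waiting edge} leads from $(y,\sigma,t-1,q)$ to $(y,\sigma,t,q)$.
\item For every copy, every $t\in[T]$, and every transition $(q,g,q')$ of $\A_\sigma$, one edge leads from $(y,\sigma,t-1,q)$ to the tail of the gate $(t,y+tv_\sigma,g)$, and another from the head of this gate to $(y,\sigma,t,q')$.
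\end{itemize}
The graph is acyclic and has size $m^{O(r)}$. Let $\mc^*(G)$ be the minimum size of a multicut consisting of gates only.

\begin{lemma}\label{lem:straight}
On every path from the source to the sink of a copy $(y,\sigma)$, the third components of the gates spell a string leading from $q_0$ to $f$ in $\A_\sigma$.
\end{lemma}
\begin{proof}
For each $t=0,\dots,T$, the path visits exactly one vertex of the form $(y_t,\sigma_t,t,q)$. Put $p_t=y_t+tv_{\sigma_t}$. Whether the $t$th step waits or passes through a gate, we have $y_{t-1}+tv_{\sigma_{t-1}}=y_t+tv_{\sigma_t}$, that is, $p_t=p_{t-1}+v_{\sigma_{t-1}}$. Since $p_0=y$ and $p_T=y+Tv_\sigma$, we obtain
\[
\sum_{t=0}^{T-1}v_{\sigma_t}=Tv_\sigma .
\]
Write $v_{\sigma_t}=(i_t,i_t^2)$ and $v_\sigma=(i,i^2)$. The two coordinates of this equation give $\sum_{t<T}(i_t-i)^2=0$. Hence $\sigma_t=\sigma$ for all $t$, and then $y_t=y$ for all $t$. Thus the path enters and leaves every gate through the copy $(y,\sigma)$. Since $\A_\sigma$ has multiplicity one, the entering and the leaving edge come from the same transition of $\A_\sigma$.
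\qed
\end{proof}

A multicut may choose different labels at different times and places. The waiting edges ensure that this does not help much.

\begin{lemma}\label{lem:transfer}
For $\Lambda=rmT|Y|$, we have
\[
\frac{\theta}{16}\,\Lambda\cdot\opt(\A)\ \le\ \mc^*(G)\ \le\ \Lambda\cdot\opt(\A).
\]
\end{lemma}
\begin{proof}
Take a set of $rm\cdot\opt(\A)$ labels that cuts every $\A_\sigma$. By Lemma~\ref{lem:straight}, the gates whose third component lies in this set form a multicut. This proves the upper bound.

For the lower bound, let $X$ be a multicut consisting of gates, and put $X_{t,p}=\{g\in\Gamma\mid(t,p,g)\in X\}$. Fix a copy $(y,\sigma)$. Let $R_t$ be the set of states $q$ such that $(y,\sigma,t,q)$ is reachable from the source of the copy after the removal of $X$. The waiting edges give
\[
q_0\in R_0\subseteq R_1\subseteq\dots\subseteq R_T,
\]
and $f\notin R_T$. At most $|Q|=T/2$ of the inclusions are strict. If $R_{t-1}=R_t$, then every transition of $\A_\sigma$ leaving $R_{t-1}$ has its label in $X_{t,y+tv_\sigma}$, so this set cuts $\A_\sigma$.

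The map $(y,\sigma,t)\mapsto(t,y+tv_\sigma,\sigma)$ is injective. Hence there are at least $|Y_0|\Delta T/2=T|Y|\Delta/8$ triples $(t,p,\sigma)$ such that $X_{t,p}$ cuts $\A_\sigma$. The pairs $(t,p)$ occurring in at most $\Delta/16$ of these triples account for at most $T|Y|\Delta/16$ triples. Therefore at least $T|Y|/16$ pairs occur in more than $\Delta/16$ triples. For each of them, $|X_{t,p}|\ge\theta rm\cdot\opt(\A)$ by Lemma~\ref{lem:family}. Summing over these pairs proves the lower bound.
\qed
\end{proof}

Combining this reduction with that of Section~\ref{sec:parikh} gives the following result.

\begin{theorem}\label{thm:multicut}
There is a constant $\eta>0$ such that directed multicut is NP-hard to approximate within $|V|^\eta$, even on acyclic graphs with unit costs.
\end{theorem}
\begin{proof}
Given $\varphi$ with $n$ variables, construct the automaton $\A$ satisfying~\eqref{eq:gap} for $k=22$. Then $L/W=2^{22B}\ge n^3$. Since $m=n^{O(1)}$, there is an absolute constant $r$ with $16m\le n^r$, that is, $\theta\ge1/n$. Construct $G$ for this $r$.

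Let $J$ be the number of gates. Replace every edge that is not a gate by $J+1$ internally disjoint paths of length two, and call the resulting acyclic graph $G'$. The set of all gates is a multicut of $G'$, and $J$ edges cannot destroy all paths replacing one edge. Hence a minimum multicut consists of gates, and $\mc(G')=\mc^*(G)$. For $n\ge64$, Lemma~\ref{lem:transfer} and~\eqref{eq:gap} give
\begin{equation}\label{eq:mcgap}
\mc(G')\le\Lambda W\ \text{ if $\varphi$ is satisfiable,}\qquad \mc(G')\ge\frac{\Lambda L}{16n}\ge4n\,\Lambda W\ \text{ otherwise.}
\end{equation}
The graph $G'$ and the number $\Lambda W$ are computable in polynomial time. In particular, $G'$ has at most $n^{1/\eta}$ vertices for an absolute constant $\eta>0$, and a $|V|^\eta$-approximation distinguishes the two cases.
\qed
\end{proof}

\begin{corollary}
There is a constant $\eta'>0$ such that non-bipartite directed sparsest cut has no $|V|^{\eta'}$-approximation unless $\mathrm P=\mathrm{NP}$.
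\end{corollary}
\begin{proof}
Apply an $\alpha$-approximation repeatedly to the pairs that are not yet separated. If $h$ pairs remain, a minimum multicut has ratio at most $\mc(G)/h$, so we pay at most $\alpha\cdot\mc(G)/h$ for each newly separated pair. The union of the returned sets is a multicut of size at most $\alpha(1+\ln H)\,\mc(G)$. Since $H\le|V|^2$, Theorem~\ref{thm:multicut} gives the statement for $\eta'=\eta/2$.
\qed
\end{proof}

\section{Inapproximability of Indicator-SPP}
Example~\ref{ex:two} shows how events labeling two transitions express terminal pairs under the indicator function. Applying this to the graphs of the previous section yields our main result.

\begin{theorem}\label{thm:main}
There is a constant $\eta>0$ such that Indicator-SPP-U on automata with $M$ transitions is NP-hard to approximate within $M^\eta$. This holds even for solvable instances in which
\begin{itemize}
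\item the automaton is deterministic and acyclic, with one initial state,
\item every event labels at most two transitions,
\item all events are protectable and have cost one, and
\item there is one secret state, and its security level is two.
\end{itemize}
\end{theorem}
\begin{proof}
Let $G'$ be the graph of~\eqref{eq:mcgap}, with terminal pairs $(s_1,t_1),\dots,(s_H,t_H)$. The states of the automaton are the vertices of $G'$, a new initial state $\hat q$, and a new secret state $\hat f$ with $\ell(\hat f)=2$. Every edge of $G'$ becomes $H$ parallel transitions, each with its own event. For every $i\in[H]$, we add a new event $a_i$ and the transitions
\[
(\hat q,a_i,s_i)\qquad\text{and}\qquad(t_i,a_i,\hat f).
\]
All events are protectable, with cost and clearance one. The automaton has the listed properties.

Let $X$ be a multicut of $G'$. Protect $a_1,\dots,a_H$ and the events of all transitions replacing the edges of $X$. A path from $\hat q$ to $\hat f$ starts with some $a_i$ and ends with some $a_j$. If $i\ne j$, these are two distinct protected events. If $i=j$, the path leads from $s_i$ to $t_i$ and meets a second protected event on the way. The policy is therefore valid, and its cost is $H(|X|+1)$.

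Conversely, let $\Pol$ be valid, and let $X$ be the set of edges all of whose $H$ events belong to $\Pol$. If a path from $s_i$ to $t_i$ avoided $X$, some string leading to $\hat f$ would contain no protected event other than $a_i$. Hence $X$ is a multicut, and $|\Pol|\ge H\cdot\mc(G')$.

By~\eqref{eq:mcgap}, the optimal cost is at most $2H\Lambda W$ if $\varphi$ is satisfiable, and at least $4nH\Lambda W$ otherwise. The ratio is $2n$, while $M\le n^{1/\eta}$ for a suitable absolute constant $\eta>0$.
\qed
\end{proof}

\begin{remark}
Neither occurrence of the number two in Theorem~\ref{thm:main} can be lowered unless $\mathrm P=\mathrm{NP}$. For multiplicity one, or for security levels at most one, Indicator-SPP-U coincides with Parikh-SPP-U. Proposition~\ref{prop:upper} then gives an exact algorithm in the first case, and a $2$-approximation for multiplicity two in the second.

Validity is decidable in polynomial time for the instances of the theorem. A policy $\Pol$ is invalid if and only if, for some event $a$, the secret state is reachable without the events of $\Pol\setminus\{a\}$.
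\end{remark}

\section{Conclusion}
We studied the guarantees that polynomial-time algorithms can give for secret protection, assuming $\mathrm P\ne\mathrm{NP}$. In terms of the number $N$ of protectable events, the trivial ratio $N$ for Parikh-SPP cannot be improved to $N^{1-\varepsilon}$.

With unit clearances, the two variants react very differently when unique labeling is relaxed. Parikh-SPP can be approximated within the multiplicity of the automaton. Indicator-SPP is hard to approximate within a polynomial factor already for multiplicity two and security level two. This case contains directed multicut, for which we proved polynomial NP-hardness of approximation without any conjecture on PCPs.

We did not optimize the exponents in Theorems~\ref{thm:multicut} and~\ref{thm:main}, and their best values remain open. Our reduction also leaves open whether SPP is hard to approximate within a polynomial factor when transitions are uniquely labeled but clearances are not uniform.

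\end{document}
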